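# A sharp limit on dimension-free accuracy for co-coercive generalized Nash equilibrium problems without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of two-step projection methods for the generalized Nash equilibrium problem (GNEP) relies on a solution common to all the moving feasible sets. We ask what accuracy is attainable when only the continuity of these sets is kept. Consider the quasi-variational inequality (QVI) formulation with a bounded domain and a bounded co-coercive mapping, both normalized. For every concave modulus of continuity of the feasible set, we determine up to absolute constants the smallest projection residual that can be guaranteed with a number of queries independent of the dimension. If the set is $\lambda$-Lipschitz in the Hausdorff distance, $0<\lambda\le1$, this limit has order $\lambda\sqrt{1+\ln(1/\lambda)}$. A prediction–correction method comes within $4/N$ of a constant multiple of the limit after $N$ projections. Below a smaller multiple, every randomized method needs exponentially many queries in the dimension, already on two-player games with non-shared constraints. For monotone Lipschitz mappings the limit has the same order, whereas for potential games the logarithm disappears.

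*Keywords:* Generalized Nash equilibrium; Quasi-variational inequality problems; Two-step methods; Co-coercivity; Lower bounds

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the choices of the rivals determine both what a player pays and what the player may do. When the players solve smooth convex programs, the equilibria are the solutions of a quasi-variational inequality (QVI) with a mapping $F$ and a moving set $K(x)$; see Harker (1991).

Zhang et al. (2010) solved this QVI by projecting onto the set attached to the current iterate. Han et al. (2012) improved the correction step and proved global convergence for co-coercive $F$. Besides continuity of $K$, the analysis of this family of methods uses two structural hypotheses (see also Strodiot et al., 2013). The first is the existence of a *common solution*, that is, a point that lies in every $K(x)$ and solves the variational inequality on their union. This hypothesis is still in use (Aussel et al., 2025). The second is that $x\in K(x)$ throughout the domain.

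Both are restrictive. For instance, on a product of strategy sets the second forces the constraints to be independent of the rivals. We therefore ask how much can be obtained from co-coercivity of $F$ and continuity of $K$ alone. Three groups of results bear on this question.

1. The first group assumes that $F$ is strongly monotone and that the projection onto $K(x)$ is Lipschitz in $x$ with a small constant, as it is for a slowly translated set. The solution is then unique and can be computed efficiently (Nesterov and Scrimali, 2011; Wachsmuth, 2020; Jardim et al., 2026). Slow motion in the Hausdorff distance does not imply this condition. In general it gives only a square-root estimate for the projection (Moreau, 1977).

2. The second group concerns anchored iterations. For fixed sets and nonexpansive maps they reach the optimal residual order $1/N$ (Diakonikolas, 2020; Park and Ryu, 2022). Yoon et al. (2024) introduced a dual Halpern iteration, and Lee (2026) showed that evaluation errors of size $\delta$ add $O(\delta\ln N)$ to its residual. Expansive maps were studied by Goebel (1973), Diakonikolas (2025) and Bravo et al. (2026). The map that arises here need not be Lipschitz, and the motion of the set cannot be treated as an evaluation error of comparable size (Remark 6.7).

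3. The last group shows that general QVIs are PPAD-hard (Bernasconi et al., 2024; Kapron and Samieefar, 2024). These results do not say at which accuracy hardness begins for a set that moves at a given speed.

In this paper we locate that accuracy. Let $\omega$ be a concave modulus of continuity of $K$, let $\mu\ge0$ be a strong monotonicity constant of $F$, and let $\rho>0$ solve $\omega(\rho)=\rho^2$. Under the normalization of Section 2, the answer is

$$
\varepsilon_*=\varepsilon_*(\omega,\mu):=\left(\rho^2+\int_\rho^1\frac{(\omega'(s)-2\mu s)_+^2}{4s}\,ds\right)^{1/2}. \tag{1}
$$

More precisely, we prove the following.

1. We construct co-coercive two-player games on which a projection residual of $c\,\varepsilon_*$, with $c>0$ absolute, requires exponentially many queries in the dimension. In infinite dimensions such a point need not exist.
2. We show that the usual prediction step, followed by a dual Halpern correction, gives residual at most $4/N+14\varepsilon_*$ after $N$ projections. The method needs neither $\omega$ nor $\mu$.
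3. We show that the limit for monotone Lipschitz mappings also has order $\varepsilon_*(\omega,0)$, and that for gradient mappings it has order $\rho$.

To our knowledge, these are the first matching bounds of this kind, even for Lipschitz $K$. The iteration itself is due to Yoon et al. (2024), with the weights used by Lee (2026). The lower bound starts from the hardness of Brouwer's problem (Hirsch et al., 1989; Rubinstein, 2016). The main new ingredient is a convex set that rolls on a paraboloid with many different curvatures. It carries one Brouwer problem at each length scale, while the bound on its speed is independent of the number of scales.

Section 2 states the problem, and Section 3 collects preliminaries. Section 4 describes the algorithm, and Section 5 gives the upper bounds. Section 6 contains the examples and the lower bound, and Section 7 concludes. All proofs are in the Appendix.

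## 2. The GNEP and its QVI formulation

Player $i$ has a closed convex strategy set $X_i$. Given the rivals' strategies $x_{-i}$, the player solves

$$
\min\{\theta_i(x_i,x_{-i}) : x_i\in K_i(x_{-i})\},
$$

where $K_i(x_{-i})\subseteq X_i$ is closed and convex, and $\theta_i$ is convex and continuously differentiable in $x_i$. Put $X=\prod_iX_i$, $K(x)=\prod_iK_i(x_{-i})$ and $F(x)=(\nabla_{x_i}\theta_i(x))_i$. Then $x$ is an equilibrium if and only if

$$
x\in K(x),\qquad \langle F(x),z-x\rangle\ge0\quad\text{for all }z\in K(x). \tag{2}
$$

Let $P_C$ be the projection onto a closed convex set $C$. The *prediction map* and the *projection residual* are

$$
T(x)=P_{K(x)}(x-F(x)),\qquad e(x)=x-T(x).
$$

Problem (2) is equivalent to $e(x)=0$, and we measure accuracy by $\|e(x)\|$. Our upper bounds do not use the product structure, and they hold in every real Hilbert space.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0<\omega(1)$. Its right derivative is denoted by $\omega'$.

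**Definition 2.1.** Let $\omega$ be a modulus and $\mu\in[0,1]$. The class $\mathcal P(\omega,\mu)$ consists of the problems (2) that satisfy the following conditions for all $x,x'\in X$.

- **(A1)** $X$ is nonempty, closed and convex, with diameter at most $1$. The set $K(x)\subseteq X$ is nonempty, closed and convex, and $\|F(x)\|\le1$.
- **(A2)** $d_H(K(x),K(x'))\le\omega(\|x-x'\|)$, where $d_H$ is the Hausdorff distance.
- **(A3)** $\langle F(x)-F(x'),x-x'\rangle\ge\max\{\|F(x)-F(x')\|^2,\ \mu\|x-x'\|^2\}$.

For $\mu=0$, condition (A3) is co-coercivity. The constants equal to $1$ are a normalization, obtained by rescaling $x$ and $F$. Every uniformly continuous $K$ satisfies (A2) for some modulus.

In the lower bounds, a *method* is any randomized procedure that knows $X$, $\omega$ and $\mu$, makes adaptive queries, and returns a point of $X$. A *query* at $x\in X$ reveals $F(x)$ and the entire set $K(x)$. All other computation is free. Thus the model covers arbitrary search directions, line searches and correction steps.

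## 3. Preliminaries

The function $\omega(s)/s^2$ decreases strictly from $+\infty$ to $\omega(1)\le1$. Hence $\omega(\rho)=\rho^2$ has exactly one solution in $(0,1]$. Concavity gives

$$
\omega(ts)\ge t\,\omega(s)\quad(0\le t\le1),\qquad |\omega(s)-\omega(s')|\le\omega(|s-s'|), \tag{3}
$$

$$
\omega(s)\ge\rho s\quad(s\le\rho),\qquad \omega(s)\le\rho s\ \text{ and }\ \omega'(s)\le\rho\quad(s\ge\rho). \tag{4}
$$

**Example 3.1.** Let $0<\lambda\le1$.

(a) If $\omega(s)=\lambda s$, then $\rho=\lambda$ and $\varepsilon_*(\omega,0)=\lambda\sqrt{1+\frac14\ln(1/\lambda)}$.

(b) For the same modulus, $\varepsilon_*(\omega,\mu)$ has order $\lambda\sqrt{1+\ln(1/\nu)}$, where $\nu=\max\{\lambda,\mu\}$. Indeed, the integrand in (1) is at most $\lambda^2/(4s)$, vanishes for $s>\lambda/\nu$, and is at least $\lambda^2/(16s)$ for $s\le\lambda/(4\nu)$.

(c) If $\omega(s)=\lambda s^\gamma$ with $0<\gamma<1$, then $\rho=\lambda^{1/(2-\gamma)}$ and $\varepsilon_*(\omega,0)^2=\rho^2+\gamma^2(\rho^2-\lambda^2)/(8-8\gamma)$.

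The next lemma is a form of the projection estimate of Moreau (1977).

**Lemma 3.2.** *Assume (A1) and (A2). Let $x,x'\in X$, $s=\|x-x'\|$, $\|d\|\le1$ and $p=P_{K(x)}(x-d)$. Then*

$$
\langle x-d-p,\ p'-p\rangle\le2\omega(s)\qquad\text{for all }p'\in K(x'). \tag{5}
$$

*If $p'=P_{K(x')}(x'-d')$ with $\|d'\|\le1$, then*

$$
\|p-p'\|^2\le\langle(x-d)-(x'-d'),\ p-p'\rangle+4\omega(s). \tag{6}
$$

*If (A3) also holds, then*

$$
\|T(x)-T(x')\|^2\le(1-\mu)s^2+8\omega(s). \tag{7}
$$

We use two known results on Lipschitz self-maps. All norms are Euclidean or Hilbert norms.

**Theorem 3.3.** *There are absolute constants $L\ge1$, $\varepsilon_0\in(0,1]$, $c_0>0$ and $m_0$ with the following properties.*

*(a) (Rubinstein, 2016.) Let $m\ge m_0$ and $Q=[0,m^{-1/2}]^m$. Suppose that a randomized algorithm, given access to the values of any $L$-Lipschitz $f:Q\to Q$, finds with probability at least $2/3$ a point $\xi$ with $\|\xi-f(\xi)\|\le\varepsilon_0$. Then it uses at least $2^{c_0m}$ values of $f$ in the worst case.*

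*(b) (Benyamini and Sternfeld, 1983.) Let $Q$ be the closed ball of radius $1/2$ about the origin of $\ell_2$. There is an $L$-Lipschitz $f:Q\to Q$ with $\|\xi-f(\xi)\|>\varepsilon_0$ for all $\xi\in Q$.*

Part (a) is usually stated on $[0,1]^m$ with the normalized Euclidean norm. See Sections 3 and 4 of Rubinstein (2016) and Section 1.4 of Ganor et al. (2021). In both parts, $Q$ is closed and convex, contains $0$, and has diameter $1$.

## 4. The algorithm and its properties

**Algorithm 4.1.**

*Step 0.* Choose $N\ge1$ and $x^0\in X$. Put $\bar x^{-1}=x^0$ and $k=0$.

*Step 1 (prediction).* Compute $\bar x^k=T(x^k)$.

*Step 2 (correction).* Put

$$
x^{k+1}=x^k+q_k(\bar x^k-\bar x^{k-1}),\qquad q_k=\frac{N-k}{N-k+2}.
$$

*Step 3.* If $k+1=N$, return $x^N$. Otherwise increase $k$ by one and go to Step 1.

As in Yoon et al. (2024), the analysis compares each iterate with the last one. No solution is needed as a reference point, which is why the common solution can be dropped. We state the estimate for a general map, since it will be used twice.

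**Lemma 4.2.** *Let $X$ be as in (A1) and let $\zeta\ge0$. Let $T:X\to X$ be any map such that*

$$
\|T(x)-T(x')\|^2\le(1-\mu)\|x-x'\|^2+8\omega(\|x-x'\|)+\zeta\qquad(x,x'\in X).
$$

*Then the iterates of Algorithm 4.1 stay in $X$, and*

$$
\|x^N-T(x^N)\|\le\frac4N+14\,\varepsilon_*(\omega,\mu)+\sqrt{3\zeta}.
$$

## 5. Attainable accuracy

**Theorem 5.1.** *For every problem in $\mathcal P(\omega,\mu)$, Algorithm 4.1 uses $N$ values of $F$ and $N$ projections, and it returns a point with*

$$
\|e(x^N)\|\le\frac4N+14\,\varepsilon_*(\omega,\mu).
$$

Without co-coercivity, a short inner loop gives the same order of accuracy.

**Theorem 5.2.** *Assume (A1) and (A2), and let $F$ be monotone and $1$-Lipschitz. In Step 1, obtain $\bar x^k$ by applying the map $z\mapsto P_{K(x^k)}(x^k-F(z)/2)$ a total of $\lceil2\log_2N\rceil+4$ times, starting from $z=x^k$. Then*

$$
\|e(x^N)\|\le\frac{15}N+42\,\varepsilon_*(\omega,0).
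$$

For potential games, the integral in (1) can be removed.

**Theorem 5.3.** *Assume (A1) and (A2), and let $F=\nabla\psi$ be $1$-Lipschitz. For any $x^0\in X$, the iteration $x^{k+1}=T(x^k)$ satisfies*

$$
\min_{1\le k\le N}\|e(x^k)\|\le\sqrt{5/N}+5\rho.
$$

## 6. Examples and the lower bound

Let $Q$ be either of the sets in Theorem 3.3, and let $f:Q\to Q$ be $L$-Lipschitz. Fix the absolute constants

$$
\alpha=\frac1{32(1+L)}\le\frac1{64},\qquad \eta=\frac{\alpha\varepsilon_0}8\le\frac1{512},\qquad c=\frac{\eta^2}8.
$$

### 6.1. A game with many scales

Assume in this subsection that $\mu\le1/200$. We first extract curvatures $t_j$ and radii $r_j$ from the modulus.

**Lemma 6.1.** *There are an integer $J\le\log_2(4/\rho)$ and positive numbers $t_j,r_j$ $(1\le j\le J)$, with $200\mu\le t_j\le1$, such that*

*(i) $\sum_jr_j^2\le\eta^2$;*

*(ii) $S:=\big(\sum_jt_j^2r_j^2\big)^{1/2}\ge\eta\,\varepsilon_*/2$;*

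*(iii) $\sum_jt_js_j^2\le\omega\big((\sum_js_j^2)^{1/2}\big)$ whenever $0\le s_j\le r_j$ for all $j$.*

For $\omega(s)=\lambda s$ and $\mu=0$, the radii grow roughly geometrically and $t_jr_j$ has order $\lambda$. Then $S$ has order $\lambda\sqrt J$, which is the source of the logarithm.

Put $Y=r_1Q\times\dots\times r_JQ$. For $y=(y_1,\dots,y_J)$ write

$$
\Lambda y=(t_jy_j)_j,\qquad\|y\|_\Lambda^2=\langle\Lambda y,y\rangle.
$$

For $u,y\in Y$ define

$$
\varphi(u,y)=\sup_{z\in Y}\Big\{\tfrac12\|z\|_\Lambda^2-\langle\Lambda z,y\rangle-\omega(\|z-u\|)\Big\}. \tag{8}
$$

This is the upper envelope of the tangent planes of the concave paraboloid $-\frac12\|y\|_\Lambda^2$. Each plane is lowered according to the distance from its point of contact to $u$. Affine minorants with a distance-dependent error are familiar from the theory of $\varepsilon$-convex functions (Jofré et al., 1998).

**Lemma 6.2.** *The function $\varphi(u,\cdot)$ is convex and continuous. For $u,u',y\in Y$,*

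$$
|\varphi(u,y)-\varphi(u',y)|\le\omega(\|u-u'\|),\qquad 0\le\varphi(u,y)+\tfrac12\|y\|_\Lambda^2\le\|y-u\|^2. \tag{9}
$$

Thus the epigraph of $\varphi(u,\cdot)$ is a convex set that rests on the paraboloid, touches it above $u$, and moves with modulus $\omega$.

**Example 6.3.** For $u\in Y$ put $\hat f(u)=(r_jf(u_j/r_j))_j\in Y$ and $v(u)=\Lambda(u-\hat f(u))$. Player 1 chooses $(y,\tau)\in X_1=Y\times[-\eta,\eta]$, and player 2 chooses $u\in X_2=Y$. Their costs are

$$
\theta_1=\frac{\|y-u\|^2+\|y\|_\Lambda^2}{32}+\alpha\langle v(u),y\rangle+\frac\tau{16}+\frac\mu2\tau^2,\qquad\theta_2=\frac{\|u-y\|^2}{32},
$$

and their feasible sets are

$$
K_1(u)=\{(y,\tau)\in X_1:\tau\ge\varphi(u,y)\},\qquad K_2=Y.
$$

The components of $F$ are

$$
F_y=\frac{y-u+\Lambda y}{16}+\alpha v(u),\qquad F_\tau=\frac1{16}+\mu\tau,\qquad F_u=\frac{u-y}{16}.
$$

Player 2 copies player 1, as in the imitation games used by Rubinstein (2016). The term $\Lambda y/16$ dominates the variation of $\alpha v$ and makes $F$ co-coercive. The reaction of the moving constraint cancels this term, and what remains is a copy of the fixed point problem for $f$ at every scale.

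**Lemma 6.4.** *The game of Example 6.3 belongs to $\mathcal P(\omega,\mu)$. If $x=(y,\tau,u)\in X$ satisfies $\|e(x)\|\le c\,\varepsilon_*$, then one of the points $\xi_j=u_j/r_j$ satisfies $\|\xi_j-f(\xi_j)\|\le\varepsilon_0$.*

### 6.2. A potential game with one scale

**Example 6.5.** Put $r=\rho/(8L)$ and $X_1=X_2=rQ\times[-\frac18,\frac18]$. For $a\in rQ$ let

$$
H(a)=\{(y,\tau)\in X_1:\tau\ge2\langle a,a-y\rangle\}.
$$

Player 1 chooses $(y,\tau_1)\in H(rf(u/r))$, and player 2 chooses $(u,\tau_2)\in H(y)$. Each minimizes half the squared distance from the chosen point to $o=(0,-\frac12)$. Thus $F(x)=x-(o,o)$.

### 6.3. The lower bound

**Theorem 6.6.** *Let $\omega$ be a modulus, let $\mu\in[0,1]$, and put $\Gamma=\log_2(4/\rho)$.*

*(a) For each $m\ge m_0$ there is a family of two-player games in $\mathcal P(\omega,\mu)$, on one set $X\subset\mathbb R^n$ with $n\le3\Gamma m$, that has the following property. If a method returns, on every game of the family and with probability at least $2/3$, a point with $\|e(x)\|\le c\,\varepsilon_*(\omega,\mu)$, then in the worst case it makes at least*

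$$
2^{c_0m}/\Gamma-1
$$

*queries. Every game of the family has an equilibrium, and its sets $K(x)$ have a common interior point.*

*(b) There is an infinite-dimensional two-player game in $\mathcal P(\omega,\mu)$ with $\|e(x)\|>c\,\varepsilon_*(\omega,\mu)$ for all $x\in X$.*

*(c) With $\rho$ in place of $\varepsilon_*$, parts (a) and (b) hold for potential games in which $F$ is a translate of the identity.*

When $\mu\le1/200$, the family in (a) is that of Example 6.3, where $K$ does not depend on $f$. In that case the bound holds even if the whole map $K$ is given to the method in advance.

For $\omega(s)=\lambda s$, Theorems 5.1–5.3 and 6.6 give the following orders for the smallest residual that can be guaranteed independently of the dimension.

| Mapping $F$, normalized as above | Order of the limit |
|---|---|
| Monotone and Lipschitz | $\lambda\sqrt{1+\ln(1/\lambda)}$ |
| Co-coercive | $\lambda\sqrt{1+\ln(1/\lambda)}$ |
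| Co-coercive and $\mu$-strongly monotone | $\lambda\sqrt{1+\ln(1/\max\{\lambda,\mu\})}$ |
| Lipschitz gradient | $\lambda$ |

**Remark 6.7.** Let $\omega(s)=\lambda s$ and $\mu=0$. By (7), $\|T(x)-T(x')\|\le\|x-x'\|+4\lambda$. Nevertheless, $T$ need not be within $O(\lambda)$ of a nonexpansive map. Every nonexpansive $T_0:X\to X$ has a fixed point (Browder, 1965). For the game in Theorem 6.6(b), the maps $T$ and $T_0$ differ at that point by more than $c\lambda\sqrt{1+\frac14\ln(1/\lambda)}$.

## 7. Concluding remarks

Once the two structural hypotheses are removed, co-coercivity and continuity guarantee, independently of the dimension, a residual of order $\varepsilon_*$ and no better. No choice of direction or step size can change this. Our examples lie outside those hypotheses, so they do not contradict the theorem of Han et al. (2012). They show how far it can be extended. In our upper bounds co-coercivity saves the inner loop, but it does not lower the order of the limit.

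We have not optimized the constants, and the results concern the projection residual only. The constraints in our examples are not shared, and they are not boxes or balls. The corresponding limits for those narrower classes are not settled here.

## Appendix

### Proof of Lemma 3.2

Since $x,p\in X$, we have $\|x-d-p\|\le2$. The point $p''=P_{K(x)}(p')$ satisfies $\|p'-p''\|\le\omega(s)$. The projection inequality gives $\langle x-d-p,p''-p\rangle\le0$, and (5) follows. Adding (5) to the same inequality with the roles of $(x,d,p)$ and $(x',d',p')$ exchanged gives (6).

From (6) and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ we obtain

$$
\|p-p'\|^2\le\|(x-x')-(d-d')\|^2+8\omega(s).
$$

Take $d=F(x)$ and $d'=F(x')$. By (A3), the first term on the right is at most $s^2-\langle d-d',x-x'\rangle\le(1-\mu)s^2$. ∎

### Proof of Lemma 4.2

Summation by parts gives

$$
x^{k+1}=(1-q_0)x^0+\sum_{i=0}^{k-1}(q_i-q_{i+1})\bar x^i+q_k\bar x^k.
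$$

This is a convex combination, so all iterates lie in $X$ by induction.

Put $\bar x^N=T(x^N)$, $e=x^N-\bar x^N$, $a_k=x^k-x^N$ and $b_k=\bar x^k-\bar x^N$. Step 2 says that $a_k-q_kb_{k-1}=a_{k+1}-q_kb_k$. Taking squared norms and dividing by $q_k$, we get for $0\le k<N$

$$
\frac{\|a_k\|^2}{q_k}-2\langle a_k,b_{k-1}\rangle+q_k\|b_{k-1}\|^2=\frac{\|a_{k+1}\|^2}{q_k}-2\langle a_{k+1},b_k\rangle+q_k\|b_k\|^2.
$$

Sum over $k$. The inner products telescope, and since $a_N=0$ and $q_N=0$,

$$
q_0\Big\|b_{-1}-\frac{a_0}{q_0}\Big\|^2=\sum_{k=0}^{N-1}(q_k-q_{k+1})\|b_k\|^2-\sum_{k=1}^{N-1}\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)\|a_k\|^2.
$$

Let $w_i=2/((i+1)(i+2))$. For $i=N-k$ we have $q_k-q_{k+1}=w_i$ and $1/q_k-1/q_{k-1}=(1+2/i)w_i$. Moreover, $b_{-1}=a_0+e$. Therefore

$$
q_0\Big\|e-\frac2Na_0\Big\|^2=w_N\|b_0\|^2+\sum_{i=1}^{N-1}w_i\Big[\|b_{N-i}\|^2-\Big(1+\frac2i\Big)\|a_{N-i}\|^2\Big]. \tag{10}
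$$

For $t\ge0$ define the nonincreasing function

$$
W(t)=\rho^2+\int_\rho^1\big(\omega'(z)-2(\mu+t)z\big)_+\,dz.
$$

Then $\omega(s)-(\mu+t)s^2\le W(t)$ for all $s\in[0,1]$. For $s\le\rho$ this holds because $\omega(s)\le\rho^2$, and for $s>\rho$ it follows by integrating the derivative from $\rho$ to $s$. Since $\int_0^\infty(A-2tz)_+\,dt=A_+^2/(4z)$, Fubini's theorem gives $\int_0^1W(t)\,dt\le\varepsilon_*^2$.

Let $s=\|a_{N-i}\|$. By the hypothesis on $T$ and by (3), the bracket in (10) is at most

$$
\zeta+8\omega(s)-\Big(\mu+\frac2i\Big)s^2\le\zeta+64\Big[\omega\Big(\frac s8\Big)-\Big(\mu+\frac2i\Big)\Big(\frac s8\Big)^2\Big]\le\zeta+64\,W(2/i).
$$

The intervals $(2/(i+2),\,2/(i+1)]$, $i\ge1$, partition $(0,1]$. The $i$-th has length $w_i$, and $W\ge W(2/i)$ on it. Hence the sum in (10) is at most $\zeta+64\varepsilon_*^2$. Using $\|b_0\|\le1$ and $q_0=N/(N+2)\ge1/3$, we conclude that

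$$
\Big\|e-\frac2Na_0\Big\|^2\le\frac2{N(N+1)}+192\,\varepsilon_*^2+3\zeta.
$$

The claim follows from $\|a_0\|\le1$, $2+\sqrt2<4$ and $\sqrt{192}<14$. ∎

### Proof of Theorem 5.1

By (7), Lemma 4.2 applies with $\zeta=0$. ∎

### Proof of Theorem 5.2

For fixed $x$, the map $z\mapsto P_{K(x)}(x-F(z)/2)$ is a contraction of $X$ with factor $1/2$. Let $R(x)$ be its fixed point, and let $\tilde R(x)$ be the result of the inner loop. Then $\|\tilde R(x)-R(x)\|\le1/(16N^2)$.

Apply (6) with $d=F(R(x))/2$ and $d'=F(R(x'))/2$, and put $s=\|x-x'\|$. Monotonicity gives

$$
\|R(x)-R(x')\|^2\le\langle x-x',R(x)-R(x')\rangle+4\omega(s),
$$

and hence $\|R(x)-R(x')\|^2\le s^2+8\omega(s)$. All distances in $X$ are at most $1$, so replacing $R$ by $\tilde R$ increases the left side by at most $\zeta=1/(4N^2)$. Lemma 4.2, applied to $\tilde R$ with $\mu=0$, shows that $x=x^N$ satisfies

$$
\|x-R(x)\|\le\frac4N+14\varepsilon_*(\omega,0)+\frac{\sqrt3}{2N}+\frac1{16N^2}\le\frac5N+14\varepsilon_*(\omega,0).
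$$

Put $e=e(x)$ and $e'=x-P_{K(x)}(x-F(x)/2)$. The contraction property gives $\|e'\|\le\frac32\|x-R(x)\|$. The vectors $e-F(x)$ and $2e'-F(x)$ are normal to $K(x)$ at $x-e$ and $x-e'$, respectively. Hence $\langle e-2e',e'-e\rangle\ge0$, so $\|e\|^2+2\|e'\|^2\le3\|e\|\|e'\|$. It follows that $\|e\|\le2\|e'\|\le3\|x-R(x)\|$. ∎

### Proof of Theorem 5.3

Let $d_k=\|x^{k+1}-x^k\|=\|e(x^k)\|$. For $k\ge1$ we have $x^k\in K(x^{k-1})$, so (5) gives

$$
d_k^2+\langle F(x^k),x^{k+1}-x^k\rangle\le2\omega(d_{k-1}).
$$

By (4), $2\omega(d)\le2\rho^2+2\rho d\le6\rho^2+d^2/4$. Since $\nabla\psi$ is $1$-Lipschitz,

$$
\psi(x^{k+1})-\psi(x^k)\le-\tfrac12d_k^2+\tfrac14d_{k-1}^2+6\rho^2.
$$

By (A1), $\psi$ varies by at most $1$ on $X$, and $d_0\le1$. Summing over $k=1,\dots,N$ gives $\sum_{k=1}^Nd_k^2\le5+24N\rho^2$. ∎

### Proof of Lemma 6.1

Define $g(\sigma)=1$ on $[0,\rho^2)$ and $g(\sigma)=\omega'(\sqrt\sigma)/(2\sqrt\sigma)$ on $[\rho^2,1)$. By (4), $g\le1/2$ on the second interval. Thus $g$ is nonincreasing, and

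$$
\int_0^\sigma g=\min\{\sigma,\omega(\sqrt\sigma)\},\qquad\varepsilon_*^2=\rho^2+\frac12\int_{\rho^2}^1(g-\mu)_+^2. \tag{11}
$$

Let $M$ be the least nonnegative integer with $2^{-M}\le\max\{\rho,\mu\}$. Then $M+1\le\log_2(4/\rho)$ and $2^{-M}\ge\mu/2$. For $0\le j\le M$ put

$$
I_j=\{\sigma:2^{-j}\le g(\sigma)<2^{1-j}\},\qquad t_j=\min\{1,2^{-j}/\eta\},\qquad r_j=\eta\,|I_j|^{1/2}.
$$

The sets $I_j$ are disjoint intervals in $[0,1)$, and $I_0=[0,\rho^2)$. This gives (i). Also $t_j\ge2^{-j}$, and $t_j\ge\min\{1,256\mu\}\ge200\mu$.

Outside the intervals $I_j$ we have $g<\max\{\rho,\mu\}$, and so $(g-\mu)_+\le\rho$. By (11),

$$
\varepsilon_*^2\le\frac32\rho^2+2\sum_{j=1}^M4^{-j}|I_j|\le2\sum_{j=0}^M4^{-j}|I_j|\le\frac{2S^2}{\eta^2}.
$$

This proves (ii).

For (iii), let $s^2=\sum_js_j^2\le\eta^2$, and choose $A_j\subseteq I_j$ of length $s_j^2/\eta^2$. Since $g$ is nonincreasing, (11) and (3) give

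$$
\sum_jt_js_j^2\le\eta\sum_j2^{-j}|A_j|\le\eta\int_{\bigcup_jA_j}g\le\eta\int_0^{s^2/\eta^2}g\le\eta\,\omega(s/\eta)\le\omega(s).
$$

Finally, discard the indices with $r_j=0$ and renumber the others from $1$ to $J$. ∎

### Proof of Lemma 6.2

The function $\varphi(u,\cdot)$ is a finite-valued supremum of affine functions with uniformly bounded slopes. It is therefore convex and Lipschitz. By (3), replacing $u$ by $u'$ changes each term in (8) by at most $\omega(\|u-u'\|)$. This proves the first part of (9).

Next,

$$
\varphi(u,y)+\tfrac12\|y\|_\Lambda^2=\sup_{z\in Y}\Big\{\tfrac12\|z-y\|_\Lambda^2-\omega(\|z-u\|)\Big\}.
$$

The choice $z=u$ shows that this is nonnegative. For $z\in Y$ we have $\|z_j-u_j\|\le r_j$, so Lemma 6.1(iii) gives

$$
\tfrac12\|z-y\|_\Lambda^2\le\|z-u\|_\Lambda^2+\|u-y\|_\Lambda^2\le\omega(\|z-u\|)+\|u-y\|^2.
$$

This proves the upper bound. ∎

### Proof of Lemma 6.4

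We have $\|\Lambda z\|\le\|z\|_\Lambda\le\|z\|$ for all $z$. The set $Y$ contains $0$ and has diameter at most $\eta$, and $\|\Lambda y\|\le S\le\eta$ on $Y$.

*Conditions (A1) and (A2).* The diameter of $X$ is at most $\sqrt6\,\eta<1$. Also $\|F_y\|\le\eta$, $\|F_u\|\le\eta$ and $|F_\tau|\le\frac1{16}+\eta$, so $\|F\|\le1$. By (9), $|\varphi|\le\eta^2$. Hence $K_1(u)$ is a closed convex set containing $Y\times[\eta^2,\eta]$. If $(y,\tau)\in K_1(u)$, then $(y,\max\{\tau,\varphi(u',y)\})\in K_1(u')$. By (9), these two points are within $\omega(\|u-u'\|)$ of each other. This proves (A2).

*Condition (A3).* Let $\Delta$ denote differences between two points of $X$. Put $d=\|\Delta y-\Delta u\|$ and $b=\|\Delta y\|_\Lambda$. The map $B(u)=16\alpha(u-\hat f(u))$ acts blockwise and is $\frac12$-Lipschitz in each block. Thus $\|\Delta B\|_\Lambda\le\frac12\|\Delta u\|_\Lambda\le\frac12(b+d)$. For

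$$
G=16(F_y,F_u)=(y-u+\Lambda y+\Lambda B(u),\ u-y)
$$

we obtain

$$
\langle\Delta G,(\Delta y,\Delta u)\rangle\ge d^2+b^2-\tfrac12b(b+d)\ge\tfrac34d^2+\tfrac14b^2,
$$

$$
\|\Delta G\|^2\le\tfrac94(b+d)^2+d^2\le10d^2+3b^2\le16\big(\tfrac34d^2+\tfrac14b^2\big).
$$

So $G/16$ is co-coercive with modulus $1$. Since $t_j\ge200\mu$ and $\mu\le1/200$,

$$
\tfrac1{16}\big(\tfrac34d^2+\tfrac14b^2\big)\ge\mu\big(2d^2+3\|\Delta y\|^2\big)\ge\mu\big(\|\Delta y\|^2+\|\Delta u\|^2\big).
$$

The remaining component satisfies $\Delta F_\tau\,\Delta\tau=\mu(\Delta\tau)^2\ge(\Delta F_\tau)^2$. This proves (A3).

*Points with small residual.* Write $e(x)=(e_y,e_\tau,e_u)$ and $\delta=\|e(x)\|$. By Lemma 6.1(ii), $\delta\le c\,\varepsilon_*\le\eta S/4$.

The point $u-F_u$ is a convex combination of $u$ and $y$, so it lies in $Y$. Hence $e_u=F_u$ and $\|y-u\|\le16\delta$. Let $(\bar y,\bar\tau)=(y-e_y,\tau-e_\tau)$ be the prediction of player 1. Then $\|\bar y-u\|\le17\delta$.

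Put $w=F_\tau-e_\tau$. We have $|w-\frac1{16}|\le\eta+\delta$, so $0\le w\le\frac18$. The projection inequality reads

$$
\langle F_y-e_y,\ y'-\bar y\rangle+w(\tau'-\bar\tau)\ge0\qquad\text{for all }(y',\tau')\in K_1(u). \tag{12}
$$

Choose

$$
h=\alpha\Lambda(\bar y-\hat f(u)),\qquad y'=\bar y-h,\qquad\tau'=\varphi(u,y').
$$

Each block $y'_j$ is a convex combination of $\bar y_j$ and $\hat f(u)_j$, so $(y',\tau')\in K_1(u)$. Since $\bar\tau\ge\varphi(u,\bar y)$, (9) gives

$$
\tau'-\bar\tau\le\tfrac12\|\bar y\|_\Lambda^2-\tfrac12\|y'\|_\Lambda^2+\|y'-u\|^2\le\langle\Lambda\bar y,h\rangle+(\|h\|+17\delta)^2.
$$

Substituting in (12), we obtain

$$
\langle F_y-e_y-w\Lambda\bar y,\ h\rangle\le\tfrac18(\|h\|+17\delta)^2. \tag{13}
$$

The first vector in this inner product equals $h+z$, where

$$
z=\frac{y-u}{16}+\frac{\Lambda e_y}{16}-e_y+\Big(\frac1{16}-w\Big)\Lambda\bar y+\alpha\Lambda(u-\bar y).
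$$

Its error term satisfies

$$
\|z\|\le\delta+\frac\delta{16}+\delta+(\eta+\delta)S+17\alpha\delta\le3\delta+\eta S.
$$

By (13),

$$
\|h\|^2\le\|z\|\|h\|+\tfrac18(\|h\|+17\delta)^2\le\tfrac12\|h\|^2+\|z\|^2+\tfrac{289}4\delta^2.
$$

Thus $\|h\|\le\sqrt2\,\|z\|+17\delta/\sqrt2\le17\delta+2\eta S$. Since $\|\alpha v(u)-h\|\le17\alpha\delta\le\delta$,

$$
\alpha\|v(u)\|\le18\delta+2\eta S\le8\eta S=\alpha\varepsilon_0S.
$$

In other words,

$$
\sum_jt_j^2r_j^2\,\|\xi_j-f(\xi_j)\|^2\le\varepsilon_0^2\sum_jt_j^2r_j^2.
$$

So $\|\xi_j-f(\xi_j)\|\le\varepsilon_0$ for some $j$. ∎

### Proof of Theorem 6.6

*Properties of Example 6.5.* Since $r\le1/8$, the diameter of $X$ is less than $1$, and $\|F\|^2\le2(\frac1{64}+\frac{25}{64})<1$. Condition (A3) holds for every $\mu\le1$. For $a,y\in rQ$ we have $|2\langle a,a-y\rangle|\le\frac1{32}$, so every $H(a)$ contains $rQ\times[\frac1{32},\frac18]$. Moreover,

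$$
|2\langle a,a-y\rangle-2\langle a',a'-y\rangle|=2|\langle a-a',a+a'-y\rangle|\le4r\|a-a'\|.
$$

Moving points vertically gives $d_H(H(a),H(a'))\le4r\|a-a'\|$. Let $s=\|(y,u)-(y',u')\|$, so that $s\le\sqrt2\,r\le\rho$. By (4),

$$
d_H(K(x),K(x'))\le4rLs\le\rho s\le\omega(s)\le\omega(\|x-x'\|).
$$

Hence the game belongs to $\mathcal P(\omega,\mu)$ for every $\mu\in[0,1]$.

We have $(a,0)\in H(a)$, and the inequality defining $H(a)$ is $\langle o-(a,0),(y,\tau)-(a,0)\rangle\le0$. Therefore $P_{H(a)}(o)=(a,0)$, and

$$
e(x)=\big(y-rf(u/r),\ \tau_1,\ u-y,\ \tau_2\big).
$$

Thus $\xi=u/r$ satisfies $\|\xi-f(\xi)\|\le2\|e(x)\|/r$. If $\|e(x)\|\le2c\rho$, this is at most $32Lc\le\varepsilon_0$.

*Choice of the family.* For (a) and (b) with $\mu\le1/200$, use Example 6.3. If $\mu>1/200$, then (1) and (4) give

$$
\varepsilon_*^2\le\rho^2+\int_\rho^{100\rho}\frac{\rho^2}{4s}\,ds\le4\rho^2,
$$

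and we use Example 6.5. For (c), always use Example 6.5.

In each case $X$ does not depend on $f$, and one query can be answered with at most $\Gamma$ values of $f$. A point with the stated residual determines at most $\Gamma$ points of $Q$, one of which satisfies $\|\xi-f(\xi)\|\le\varepsilon_0$.

*Finite dimensions.* Take $Q$ from Theorem 3.3(a), and let $f$ range over its $L$-Lipschitz self-maps. The dimension of the game is $2Jm+1$ or $2m+2$, and both are at most $3\Gamma m$. A successful method with at most $N$ queries, followed by a test of the candidate points, solves the problem of Theorem 3.3(a) with at most $(N+1)\Gamma$ values of $f$. Hence $(N+1)\Gamma\ge2^{c_0m}$.

The cube $Q$ has nonempty interior, so the inclusions noted for $K_1(u)$ and $H(a)$ provide a common interior point. By (7), $T$ is a continuous self-map of the compact convex set $X$. Brouwer's theorem therefore gives an equilibrium.

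*Infinite dimensions.* Take $Q$ and $f$ from Theorem 3.3(b). No point of $Q$ satisfies $\|\xi-f(\xi)\|\le\varepsilon_0$, so no point of $X$ has a residual as small as stated. ∎
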